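\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcounter{remark}
\newenvironment{remark}
{\begin{quote}\refstepcounter{remark}\textsc{Remark} \arabic{remark}:}
{\end{quote}}
\newenvironment{proof}{\medskip\noindent\textbf{Proof:} }
{\hspace*{\fill}$\blacksquare$\par\medskip}

\newcommand{\J}{\mathcal{J}}
\newcommand{\tL}{\widetilde{L}}

\begin{document}

\title{Regular mosaics and maximal disjoint pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bipolar extension of a finite distributive lattice $L$ consists of the pairs
of disjoint elements of $L$, and each complemented element determines a copy of
$L$ in it. Grabisch and Labreuche showed that these copies cover the extension
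exactly when each connected component of the poset of join-irreducible elements
has a single minimal element.

We give a simpler proof of this theorem, which looks at a maximal disjoint pair
and applies the distributive law once in each direction. It needs neither
Birkhoff's representation nor a description of the complemented elements.

We also give a short derivation of the M\"obius form of the Choquet integral on
the bipolar extensions which are covered in this way.

\bigskip\noindent\textbf{Keywords:} distributive lattice, bipolar extension,
regular mosaic, Stone lattice, Choquet integral
\end{abstract}

\section{Introduction}\label{sec:intro}
Pairs of disjoint sets are the usual way of recording a positive and a negative
part at the same time. They occur in combinatorial optimization (see, e.g.,
Bouchet \cite{bou87}, and Ando and Fujishige \cite{anfu96}), in the
bicooperative games of Bilbao \cite{bil00}, and in decision making, as the
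domain of bicapacities \cite{grla05}.

Grabisch and Labreuche \cite{grla08} replaced sets by elements of a lattice $L$,
and called the resulting poset $\tL$ the \emph{bipolar extension} of $L$. When
$L$ is finite and distributive, $\tL$ contains one copy of $L$, or \emph{tile},
for each complemented element. Their main theorem \cite[Theorem 2]{grla08} says
that the tiles cover $\tL$ if and only if each connected component of the poset
of join-irreducible elements has a single minimal element. One then speaks of a
\emph{regular mosaic}. The theorem allows them to apply, tile by tile, the
interpolation of Lov\'asz \cite{lov83} and Koshevoy \cite{kos98}, and thus to
obtain a bipolar Choquet integral.

The proof in \cite{grla08} first finds all the tiles, and then selects one. It
represents $L$ by downsets through Birkhoff's theorem, shows that a connected
poset does not split into two downsets, deduces that complemented elements are
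unions of components, and finally compares the sets of components met by the two
members of a pair. A second route, not mentioned there, passes through the
theorem of Gr\"atzer and Schmidt \cite{grsc57} on Stone lattices. It requires
pseudocomplements and prime ideals (see Remark~\ref{rem:stone}).

Our purpose is to show that none of this is needed. We enlarge a given disjoint
pair until it is maximal. A join-irreducible element which lies above only one
atom is disjoint from one member of the pair, so by maximality it is below the
other. Hence the two members are complements of each other, and the tile is
found. Since $L$ is never represented by sets, this half of the theorem is
obtained for some nondistributive lattices too (Remark~\ref{rem:ext}).

Enlarging a disjoint pair until it exhausts the whole space is an old device,
familiar from Kakutani's separation lemma for convex sets \cite{kak37}. Maximal
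disjoint pairs of a distributive lattice appear in Cz\'edli \cite{cze14} as
\emph{pseudocomplemented pairs}. For the converse implication we keep the idea
of \cite{grla08} of testing a pair of atoms.

Section~\ref{sec:prel} fixes the notation. The proof is in
Section~\ref{sec:cover}, and Section~\ref{sec:inter} treats the M\"obius form of
the interpolation. Section~\ref{sec:kary} illustrates the argument on products
of chains.

\section{Preliminaries}\label{sec:prel}
Let $L$ be a finite lattice, with least element $\bot$ and greatest element
$\top$. Two elements are \emph{disjoint} if their infimum is $\bot$, and
\emph{complements} of each other if moreover their supremum is $\top$. We write
$c(L)$ for the set of elements having a complement. In a distributive lattice,
each $x\in c(L)$ has only one complement, written $x'$.

An \emph{atom} is a minimal element of $L\setminus\{\bot\}$. An element
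$j\neq\bot$ is \emph{join-irreducible} if $j=u\vee v$ forces $j=u$ or $j=v$.
These elements form a poset $\J(L)$. By finiteness alone, every element is a
supremum of join-irreducible elements, and every element other than $\bot$ is
above an atom (``above'' and ``below'' allow equality). In particular, the
minimal elements of $\J(L)$ are the atoms.

The \emph{connected components} of $\J(L)$ are the classes of the equivalence
relation generated by comparability. Their minimal elements are called bottom
elements in \cite{grla08}.

\begin{lemma}\label{lem:atom}
Each connected component of $\J(L)$ has a single minimal element if and only if
\begin{equation}\label{eq:U}
\text{each $j\in\J(L)$ is above exactly one atom.}\tag{U}
\end{equation}
\end{lemma}
\begin{proof}
The atoms below $j$ are minimal elements of the component of $j$, which gives
``only if''. Under (\ref{eq:U}), comparable elements of $\J(L)$ are above the
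same atom, so this atom is constant on each component, and is the only atom in
it.
\end{proof}

\section{Bipolar structures}\label{sec:bipo}
\subsection{Covering by tiles}\label{sec:cover}
\begin{definition}[\cite{grla08}]
Let $L$ be a finite distributive lattice. Its \emph{bipolar extension} is
\[
\tL:=\{(y,z)\in L^2\mid y\wedge z=\bot\},
\]
ordered coordinatewise. The \emph{tile} of $x\in c(L)$ is the subset
\[
L(x):=\{(y,z)\in L^2\mid y\leq x,\ z\leq x'\}
\]
of $\tL$.
\end{definition}

That tiles are copies of $L$ \cite[Theorem 1]{grla08} is the classical
decomposition of a distributive lattice along a complemented element
\cite{bir67}. We include the standard verification for completeness. The main
theorem does not depend on it.

\begin{theorem}\label{th:tile}
Let $L$ be a finite distributive lattice and $x\in c(L)$. Then
$(y,z)\mapsto y\vee z$ is an order isomorphism from $L(x)$ onto $L$, with
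inverse $w\mapsto(w\wedge x,w\wedge x')$. Consequently
$\J(L(x))=\{(j\wedge x,j\wedge x')\mid j\in\J(L)\}$.
\end{theorem}
\begin{proof}
Both mappings are isotone. Distributivity gives
$(w\wedge x)\vee(w\wedge x')=w$ for $w\in L$, as well as $(y\vee z)\wedge x=y$
and $(y\vee z)\wedge x'=z$ for $(y,z)\in L(x)$. Lastly, isomorphisms preserve
join-irreducibility.
\end{proof}

We come to the main theorem.

\begin{theorem}[Grabisch and Labreuche]\label{th:main}
For a finite distributive lattice $L$, the equality
\[
\tL=\bigcup_{x\in c(L)}L(x)
\]
holds if and only if each connected component of $\J(L)$ has a single minimal
element.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:atom}, the latter condition is (\ref{eq:U}).

Assume (\ref{eq:U}). Given $(y,z)\in\tL$, take a maximal element $(x,w)$ of
$\tL$ above it. Any $j\in\J(L)$ is disjoint from $w$ or from $x$, for otherwise
its unique atom would be below both $j\wedge w$ and $j\wedge x$, hence below
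$x\wedge w=\bot$. If $j\wedge w=\bot$, then
\begin{equation}\label{eq:add}
(x\vee j)\wedge w=(x\wedge w)\vee(j\wedge w)=\bot,
\end{equation}
and $j\leq x$ by maximality. Symmetrically, $j\wedge x=\bot$ gives $j\leq w$.
Thus $x\vee w$ is above all of $\J(L)$, so it equals $\top$. Hence $w=x'$ and
$(y,z)\in L(x)$.

Conversely, assume that the tiles cover $\tL$, and that some $j\in\J(L)$ is
above two distinct atoms $a,b$. Since $(a,b)\in\tL$, we have $a\leq x$ and
$b\leq x'$ for some $x\in c(L)$. Now
\begin{equation}\label{eq:split}
j=j\wedge(x\vee x')=(j\wedge x)\vee(j\wedge x'),
\end{equation}
so $j\leq x$ or $j\leq x'$. Then $b$ or $a$ is below $x\wedge x'=\bot$, a
contradiction.
\end{proof}

As in \cite{grla08}, $\tL$ is called a \emph{regular mosaic} when these
equivalent conditions hold. The two examples of that paper show what happens to
maximal pairs in each case.

\begin{quote}
\textbf{Example 1:} Let $L=2^N$, with $N$ finite. A point outside two disjoint
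sets can be added to either of them. The maximal pairs are therefore the pairs
$(A,N\setminus A)$, and $\tL$ is a regular mosaic. $\Box$
\end{quote}

\begin{quote}
\textbf{Example 2:} Let $L=\{\bot,a,b,a\vee b,\top\}$, with atoms $a,b$ and
$a\vee b<\top$. Here $\top$ is join-irreducible and is above both atoms. It can
be added to neither side of the maximal pair $(a,b)$, which lies in no tile.
$\Box$
\end{quote}

\begin{remark}\label{rem:ext}
The proof gives two extensions.

(i) The ``if'' part uses distributivity only in (\ref{eq:add}), to know that
the elements disjoint from $w$ are closed under $\vee$. So in any finite lattice
having this property for all $w$ and satisfying (\ref{eq:U}), every disjoint
pair is below a pair of complements. The pentagon $N_5$ is a nondistributive
instance.

(ii) Instead of taking a maximal pair, one may write
$\top=j_1\vee\cdots\vee j_r$ with $j_i\in\J(L)$, and use (\ref{eq:add}) to add
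$j_1,\ldots,j_r$ successively to one side or the other. Finiteness is then used
only to know that $\top$ has such a decomposition, and that every element other
than $\bot$ is above an atom. Both follow from the descending chain condition.
Hence Theorem~\ref{th:main} holds, with the same definitions, for every bounded
distributive lattice satisfying that condition.
\end{remark}

\begin{remark}\label{rem:stone}
Let $L$ be finite and distributive, and let $y^*$ be the greatest element
disjoint from $y$. One calls $L$ a \emph{Stone lattice} if
$y^*\vee y^{**}=\top$ for all $y$. This is the covering property in another
form. Indeed, each $(y,z)\in\tL$ is below $(y^{**},y^*)$; conversely,
$(y,y^*)\in L(x)$ forces $x'=y^*$ and $x\leq y^{**}$.

Gr\"atzer and Schmidt \cite{grsc57} proved that a pseudocomplemented
distributive lattice is a Stone lattice if and only if any two distinct minimal
prime ideals generate the whole lattice as an ideal (see Speed \cite{spe69} for
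further characterizations). In the finite case the prime ideals are the sets
$\{u\mid u\not\geq j\}$, $j\in\J(L)$, and their condition becomes (\ref{eq:U}).
So (\ref{eq:U}) goes back in substance to them, although their theorem is not
used above.
\end{remark}

\subsection{The M\"obius form of natural interpolation}\label{sec:inter}
Suppose that $\tL$ is a regular mosaic, and put
$\eta(w):=\{j\in\J(L)\mid j\leq w\}$ for $w\in L$. We first recall the
definitions of \cite{grla08}, identifying a pair $(y,z)\in\tL$ with the vector
$1_{\eta(y)}-1_{\eta(z)}$ used there.

The \emph{bipolar geometric realization} consists of the mappings
$f:\J(L)\to[-1,1]$ such that $|f|$ is nonincreasing and, for some $x\in c(L)$,
$f\geq0$ on $\eta(x)$ and $f\leq0$ on $\eta(x')$. To interpolate a function
$F:\tL\to\mathbb{R}$ at such an $f$, one decomposes $|f|$ along its level sets,
\[
|f|=\sum_{i=0}^p\alpha_i1_{\eta(w_i)},\qquad w_0<\cdots<w_p,\quad
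\alpha_i\geq0,\quad\sum_{i=0}^p\alpha_i=1,
\]
and defines the \emph{natural extension}, or Choquet integral, by
\begin{equation}\label{eq:ext}
\overline{F}(f):=\sum_{i=0}^p\alpha_iF(y_i,z_i),\qquad
(y_i,z_i):=(w_i\wedge x,w_i\wedge x').
\end{equation}
The \emph{M\"obius transform} of $F$ is the unique function $m$ on $\tL$ such
that
\begin{equation}\label{eq:mob}
F(y,z)=\sum_{(s,t)\leq(y,z)}m(s,t),\qquad (y,z)\in\tL.
\end{equation}
Since intervals of $\tL$ are intervals of $L^2$, and the M\"obius function of a
product of posets is the product of their M\"obius functions \cite{rot64}, this
agrees with the expression
$m(s,t)=\sum_{y\leq s,\,z\leq t}\mu_L(y,s)\mu_L(z,t)F(y,z)$ of \cite{grla08}.

The next formula is \cite[Proposition 7]{grla08}, where it is derived from a
max-min expression for monotone 0-1 valued functionals. An exchange of sums
suffices, as in the classical case of capacities (see Chateauneuf and Jaffray
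\cite{chja89}).

\begin{proposition}
Let $\tL$ be a regular mosaic, $F:\tL\to\mathbb{R}$, and $f$ a point of the
bipolar geometric realization. Then
\[
\overline{F}(f)=\sum_{(s,t)\in\tL}m(s,t)
\Big[\bigwedge_{j\in\eta(s)}f^+(j)\wedge\bigwedge_{j\in\eta(t)}f^-(j)\Big],
\]
where $f^\pm:=\max(\pm f,0)$ and an empty infimum equals $1$.
\end{proposition}
\begin{proof}
Give the index $i$ the weight $\alpha_i$. By (\ref{eq:split}), each $j\in\J(L)$
is below exactly one of $x,x'$, so the sets
\[
I_j^+:=\{i\mid j\leq y_i\},\qquad I_j^-:=\{i\mid j\leq z_i\}
\]
have weights $f^+(j)$ and $f^-(j)$. Substitute (\ref{eq:mob}) in
(\ref{eq:ext}). The coefficient of $m(s,t)$ is the weight of
\[
\{i\mid s\leq y_i,\ t\leq z_i\}
=\bigcap_{j\in\eta(s)}I_j^+\cap\bigcap_{j\in\eta(t)}I_j^-.
\]
The sets $I_j^\pm$ are final segments of $\{0,\ldots,p\}$, hence nested, so the
weight of their intersection is the least of their weights. For $s=t=\bot$, all
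indices are counted and the weight is $1$.
\end{proof}

\section{Application: products of chains}\label{sec:kary}
Let $L=\{0,\ldots,k-1\}^n$ with $k\geq2$, the lattice which models $n$ criteria
with $k$ reference levels in \cite{grla08}. Its join-irreducible elements are
the vectors with exactly one nonzero coordinate, and the atoms are those where
this coordinate is $1$. Thus (\ref{eq:U}) holds.

The procedure of Remark~\ref{rem:ext}(ii) finds a tile containing a given pair
$(y,z)$ in $n$ steps. Take for $j_i$ the vector with $k-1$ in position $i$ and
$0$ elsewhere. It must be added to the left member if $y_i>0$, to the right
member if $z_i>0$, and may be added to either if $y_i=z_i=0$. In other words,
the procedure gives a sign to each criterion, the choice being free for those at
the neutral level.

\begin{quote}
\textbf{Example 3:} Let $k=3$ and $n=2$, and write vectors as words. Starting
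from $(10,01)$, we obtain $(20,01)$ and then $(20,02)$, so the tile is $L(20)$.
Starting from $(10,00)$, we obtain $(20,00)$ and then either $(22,00)$ or
$(20,02)$, so the pair lies in both $L(22)$ and $L(20)$. $\Box$
\end{quote}

\section{Concluding remarks}
For a finite distributive lattice, the characterization of regular mosaics comes
down to the two identities (\ref{eq:add}) and (\ref{eq:split}). By the first, a
maximal disjoint pair absorbs every join-irreducible element lying above a
single atom. By the second, a pair of complements cannot separate two atoms
lying below the same join-irreducible element. Connected components serve only
to state the condition, and the complemented elements never have to be listed.

\end{document}
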